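# FULL-TRACE STOCHASTIC AUTOREGRESSION BY COUNTING MONOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much theory is needed to show that full trajectories teach a logistic generator at a nearly linear rate? Dewasurendra (2026) proved this for unrestricted memory-$d$ generators at horizon $M$ by combining Warren's sign-pattern theorem with the risk theory of rho-estimators over VC-subgraph classes. We give a short, self-contained proof that needs neither. A proper learner reaches trajectory Hellinger risk and final-token squared error $\epsilon$, with probability at least $1-\delta$, from

$$O\left(\frac{d\log(Md/\epsilon)+\log(1/\delta)}{\epsilon}\right)$$

trajectories as $\epsilon\to0$, for arbitrary weights and prompt distributions. The product $\log(Md)\log(1/\epsilon)$ in the original bound becomes a sum.

The proof rests on the fact that the trace of a stochastic matrix is at most its rank. Pair each observation with an independent copy, and let a parameter choose randomly between the two members of each pair. When the model is rational in its parameters, these choices form a stochastic matrix whose rank is bounded by a count of monomials. Its trace yields a uniform, high-probability inequality at the fast rate. We also recover the original misspecified oracle inequality for all polynomial path models, with explicit constants, and its consequences for softmax generators and unknown memory.

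## 1 INTRODUCTION

A stochastic autoregressive generator extends a prompt by applying one random next-token rule $M$ times. Under chain-of-thought supervision, the learner observes all $M$ tokens. Doron-Arad et al. (2026) introduced a PAC model for this problem and studied the logistic rule

$$p_w(1\mid s)=\sigma(\langle w,\mathrm{tail}_d(s)\rangle),\qquad w\in\mathbb R^d.$$

The first version of their paper gave a sample bound quadratic in $d$. Dewasurendra (2026) reduced the dependence to nearly linear, with no restriction on $w$. That result (Theorem 5 there) follows from an oracle inequality for generators with rational local probabilities (Theorem 3 there).

The original proof observes that the likelihood of a revealed path is a rational function of $e^{w_1},\dots,e^{w_d}$ of degree at most $Md$. It then invokes two substantial results. The sign-pattern theorem of Warren (1968) converts degree into VC-subgraph dimension. The theory of Baraud & Birgé (2018) converts that dimension into Hellinger risk, by controlling localized suprema of an empirical process.

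We keep the observation about degree and replace both results by one elementary argument. Let $g_\theta$ be a positive function of an observation, rational of degree $L$ in $\theta\in\mathbb R^p$. Given $n$ pairs $(Y_i^0,Y_i^1)$, select one member of each pair with probability proportional to $g_\theta$. The selection $\beta\in\{0,1\}^n$ has probability

$$\pi_\theta(\beta)=\prod_{i=1}^n\frac{g_\theta(Y_i^{\beta_i})}{g_\theta(Y_i^0)+g_\theta(Y_i^1)}. \tag{1}$$

Up to a factor that does not depend on $\beta$, this is a polynomial in $\theta$ of degree at most $2nL$. The vectors $\pi_\theta$ therefore span a space of dimension at most

$$N=\binom{2nL+p}{p}. \tag{2}$$

Comparing trace with rank gives $\sum_\beta\sup_\theta\pi_\theta(\beta)\le N$. This is the bound that would hold if there were only $N$ parameter values, and it is the only complexity estimate we need.

**Contributions.**

1. We prove a uniform inequality between empirical arithmetic means and population harmonic means for positive rational families. It uses the trace bound, Jensen's inequality, and Markov's inequality.
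2. We deduce the proper, high-probability, misspecified oracle inequality of Dewasurendra (2026) in full generality. The proof has no sign patterns, covers, chaining, or localization.
3. We obtain the logistic full-trace theorem with a smaller logarithmic factor, together with the extensions to bounded statistics, softmax generators, and unknown memory.

The estimator is assembled from known parts: the test statistic of Suresh (2020) and the min–max rule of rho-estimation (Baraud et al., 2017; Baraud & Birgé, 2018). Our contribution is its analysis, given completely in Sections 4 and 5.

## 2 SETTING

Fix a measurable prompt space $\mathcal X$, a finite alphabet $\mathcal A$, and a horizon $M\ge1$. An observation is a pair $y=(x,z)\in\mathcal X\times\mathcal A^M$. The generator with next-token probabilities $p_\theta(\cdot\mid s)$ has path likelihood

$$q_\theta(y)=q_\theta(z\mid x)=\prod_{t=1}^M p_\theta(z_t\mid xz_{<t}).$$

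The data $Y_i=(X_i,Z_i)$, $1\le i\le n$, are independent with common law $P$. Under $P$, the prompt has an arbitrary unknown law $P_X$, and the path has an arbitrary conditional mass function $q_\star(z\mid x)$. The problem is *realizable* if $q_\star=q_\theta$ for some $\theta$. All conditional mass functions are measurable in $x$. We write $Pf=\mathbb E f(Y_1)$ and $P_nf=\frac1n\sum_i f(Y_i)$.

Every conditional mass function is a probability density with respect to the product $\mu$ of $P_X$ and counting measure. The measure $\mu$ appears only in the analysis. Put

$$H^2(q,q')=\frac12\int(\sqrt q-\sqrt{q'})^2\,d\mu=\mathbb E_X\,\frac12\sum_z\left(\sqrt{q(z\mid X)}-\sqrt{q'(z\mid X)}\right)^2 .$$

The trajectory Hellinger risk of $q$ is $H^2(q_\star,q)\in[0,1]$. Being an $L^2$ distance between square roots, $H$ obeys the triangle inequality.

### 2.1 Polynomial path models

We work with the model class of Dewasurendra (2026).

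**Definition 1** (Polynomial path model). A family of generators indexed by $\Theta\subseteq\mathbb R^p$ is a $(p,D)$ polynomial path model if

$$p_\theta(a\mid s)=A_{a,s}(\theta)/B_s(\theta)$$

for all tokens $a$ and states $s$, where $A_{a,s}$ and $B_s$ are polynomials of degree at most $D$ and $B_s>0$ on $\Theta$.

We take $p,D\ge1$, since otherwise there is only one generator. Multiplying along a path gives

$$q_\theta(y)=\frac{A_y(\theta)}{B_y(\theta)},\qquad \deg A_y,\ \deg B_y\le L:=MD, \tag{3}$$

with $A_y\ge0$ and $B_y>0$ on $\Theta$.

Fix an enumerated countable dense set $\Theta_0\subseteq\Theta$. By (3) and bounded convergence, $\theta\mapsto H^2(q_\star,q_\theta)$ is continuous on $\Theta$. Its infima over $\Theta_0$ and $\Theta$ thus agree, so no separability hypothesis is needed.

### 2.2 The estimator

For two conditional mass functions, define

$$T(q,q')=P_n\left(\frac{q'-q}{q'+q}\right)\in[-1,1],\qquad\text{with }\frac00:=1.$$

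Exchanging $q$ and $q'$ negates each summand unless both likelihoods vanish, in which case the summand remains $1$. Hence

$$T(q,q')+T(q',q)\ge0. \tag{4}$$

Let $\Upsilon(\theta)=\sup_{v\in\Theta_0}T(q_\theta,q_v)$. The estimator $\widehat\theta$ is the first element of $\Theta_0$ such that

$$\Upsilon(\widehat\theta)\le\inf_{\theta\in\Theta_0}\Upsilon(\theta)+\frac1n. \tag{5}$$

It is measurable, and it depends on neither $P_X$ nor the confidence level. It is also *proper*: its output is a generator in the model.

## 3 MAIN RESULTS

For a positive function $g$, Cauchy–Schwarz gives $Pg\cdot P(1/g)\ge1$. Our first theorem says that the first factor can be made empirical, uniformly over a rational family.

**Theorem 2** (Uniform mean inequality). *Let $Y_1,\dots,Y_n$ be independent with law $P$, and let $\Theta_0\subseteq\mathbb R^p$ be countable. For $\theta\in\Theta_0$, let $g_\theta$ be a positive measurable function with $P(1/g_\theta)<\infty$. Suppose that, for each $y$, the map $\theta\mapsto g_\theta(y)$ is a ratio of two polynomials of degree at most $L$, both positive on $\Theta_0$. Let $N$ be as in (2) and $0<\delta<1$. With probability at least $1-\delta$,*

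$$P_ng_\theta\cdot P(1/g_\theta)\ \ge\ 1-\frac{2\log(N/\delta)}{n}\qquad\text{for all }\theta\in\Theta_0 .$$

One application of this inequality controls the estimator.

**Theorem 3** (Proper oracle inequality). *For a $(p,D)$ polynomial path model, let $N=\binom{2nMD+p}{p}$. For every $P_X$, every $q_\star$, every $n\ge1$, and every $0<\delta<1$, the estimator (5) satisfies*

$$H^2(q_\star,q_{\widehat\theta})\le1300\inf_{\theta\in\Theta}H^2(q_\star,q_\theta)+325\,\frac{\log(N/\delta)}{n} \tag{6}$$

*with probability at least $1-\delta$. In the realizable case, for $0<\epsilon<1$, the right side is at most $\epsilon/2$ whenever*

$$n\ge\frac{1300}{\epsilon}\left[p\log\frac{11700\,MD}{\epsilon}+\log\frac1\delta\right]. \tag{7}$$

We have not optimized the constants. Appendix A checks that (6) implies the original oracle inequality for every $n$.

**Corollary 4** (Bounded statistics). *For measurable $\phi:\mathcal X\times\mathcal A^M\to[0,1]$, let $m_q(x)=\sum_zq(z\mid x)\phi(x,z)$. Then*

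$$\mathbb E_X\big(m_{q_\star}(X)-m_{q_{\widehat\theta}}(X)\big)^2\le2H^2(q_\star,q_{\widehat\theta}).$$

*Thus Theorem 3 controls all such statistics on a single event.*

### 3.1 Logistic generators with unrestricted weights

Let $\mathcal A=\{0,1\}$ and $\sigma(v)=1/(1+e^{-v})$. Write $\mathrm{tail}_d(s)$ for the final $d$ bits of $s$, with zeros prepended if $s$ is too short. The class $\mathcal F_\sigma(d)$ consists of the generators $p_w(1\mid s)=\sigma(\langle w,\mathrm{tail}_d(s)\rangle)$ with $w\in\mathbb R^d$. Denote by $q_w^M(x)$ the probability that $Z_M=1$ from prompt $x$.

**Theorem 5** (Logistic full-trace rate). *Let $d,M\ge1$ and $0<\epsilon,\delta<1$. There is a proper learner for $\mathcal F_\sigma(d)$, with output $\widehat w\in\mathbb Q^d$, that has the following property. For every $P_X$ and every $w_\star\in\mathbb R^d$, given*

$$n\ge\frac{1300}{\epsilon}\left[d\log\frac{11700\,Md}{\epsilon}+\log\frac1\delta\right]$$

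*full trajectories, with probability at least $1-\delta$ it achieves*

$$H^2(q_{w_\star},q_{\widehat w})\le\frac\epsilon2\qquad\text{and}\qquad\mathbb E_X\big(q^M_{w_\star}(X)-q^M_{\widehat w}(X)\big)^2\le\epsilon .$$

For $C\ge e$ we have $\log(CMd/\epsilon)\le\log(CMd)\log(e/\epsilon)$. Theorem 5 therefore contains the main theorem of Dewasurendra (2026), whose sample bound is $\frac C\epsilon[d\log(CMd)\log(C/\epsilon)+\log(1/\delta)]$.

### 3.2 Softmax generators and unknown memory

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and fix features $\varphi(s)\in\{0,1\}^r$. A softmax generator has $p_W(c\mid s)\propto\exp\langle w_c,\varphi(s)\rangle$, where $w_K=0$ and $w_1,\dots,w_{K-1}\in\mathbb R^r$ are arbitrary.

**Corollary 6** (Softmax trajectories). *Theorem 3 and Corollary 4 hold for softmax generators with $p=(K-1)r$ and $D=r$.*

Appendix B verifies the parameterization. Appendix C adds a penalty to $T$ so that the learner adapts to the memory $d$.

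## 4 WHY A RANK BOUND IS ENOUGH

This section proves Theorem 2. Write $Y_i^0=Y_i$, let $Y_1^1,\dots,Y_n^1$ be an independent copy of the sample, and define the probability vectors $\pi_\theta$ on $\{0,1\}^n$ by (1).

**Step 1: rank.** Fix all $2n$ observations. Write $g_\theta(Y_i^b)=F_i^b(\theta)/G_i^b(\theta)$, using the polynomials in the hypothesis. Clearing denominators gives

$$\pi_\theta(\beta)=\frac{\prod_i F_i^{\beta_i}(\theta)\,G_i^{1-\beta_i}(\theta)}{\prod_i\big(F_i^0(\theta)G_i^1(\theta)+F_i^1(\theta)G_i^0(\theta)\big)} .$$

The denominator is positive and does not depend on $\beta$. The numerator can be expanded as $\sum_k\theta^kc_k(\beta)$, where $\theta^k$ runs over the $N$ monomials of degree at most $2nL$ in $p$ variables. Every $\pi_\theta$ therefore lies in the span of the same $N$ vectors $c_k$.

**Step 2: trace.** Choose any $\theta(\alpha)\in\Theta_0$ for each $\alpha\in\{0,1\}^n$, and form the square matrix $\Pi_{\alpha\beta}=\pi_{\theta(\alpha)}(\beta)$. Its rows are probability vectors, so $\|\Pi u\|_\infty\le\|u\|_\infty$ and every eigenvalue has modulus at most $1$. Its rank is at most $N$, so at most $N$ eigenvalues, counted with multiplicity, are nonzero. Hence

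$$\sum_\alpha\pi_{\theta(\alpha)}(\alpha)=\operatorname{tr}\Pi\le N.$$

Taking the supremum over each $\theta(\alpha)$ separately gives

$$\sum_{\alpha\in\{0,1\}^n}\ \sup_{\theta\in\Theta_0}\pi_\theta(\alpha)\le N. \tag{8}$$

**Step 3: averaging.** Exchanging $Y_i^0$ with $Y_i^1$ preserves the joint law of the observations. The $2^n$ summands in (8) thus have equal expectations. The summand $\alpha=(1,\dots,1)$ gives

$$\mathbb E\sup_{\theta\in\Theta_0}\prod_{i=1}^n\frac{2}{1+g_\theta(Y_i^0)/g_\theta(Y_i^1)}\le N.$$

For $u>0$, the inequality $1+x\le e^x$ at $x=(u-1)/2$ shows that $2/(1+u)\ge e^{(1-u)/2}$. Apply this to each factor. Then use Jensen's inequality to move the expectation over $Y^1$ inside the supremum and the exponential. The result is

$$\mathbb E\sup_{\theta\in\Theta_0}\exp\left(\frac n2\Big[1-P_ng_\theta\cdot P(1/g_\theta)\Big]\right)\le N.$$

By Markov's inequality, the supremum is at most $N/\delta$ with probability at least $1-\delta$. Taking logarithms proves Theorem 2. ∎

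## 5 FROM THE MEAN INEQUALITY TO TRAJECTORY RISK

We need one deterministic estimate. All integrals below are with respect to $\mu$.

**Lemma 7.** *Let $q_\star,q_0,q$ be probability densities. Let $\tau$ be measurable, with $|\tau|\le1$ and $(q+3q_0)\tau=q-q_0$. Then*

$$\int q_\star\tau\le6H^2(q_\star,q_0)-\frac1{18}H^2(q_0,q).$$

*Proof.* Put $J=\int(q+3q_0)\tau^2=\int(q-q_0)\tau$. We also have $\int(q+3q_0)\tau=\int(q-q_0)=0$. Subtracting gives $\int q_0\tau=-J/4$.

With $\Delta=\sqrt{q_\star}-\sqrt{q_0}$, the inequality $2ab\le2a^2+b^2/2$ gives

$$(q_\star-q_0)\tau=\Delta^2\tau+2\Delta\sqrt{q_0}\,\tau\le3\Delta^2+\tfrac12q_0\tau^2 .$$

Since $\int q_0\tau^2\le J/3$, it follows that

$$\int q_\star\tau\le6H^2(q_\star,q_0)+\frac J6-\frac J4=6H^2(q_\star,q_0)-\frac J{12}.$$

Finally, wherever $q+q_0>0$,

$$(q+3q_0)\tau^2=\frac{(q-q_0)^2}{q+3q_0}\ge\frac{(q-q_0)^2}{3(\sqrt q+\sqrt{q_0})^2}=\frac13(\sqrt q-\sqrt{q_0})^2 .$$

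Hence $J\ge\frac23H^2(q_0,q)$. ∎

**Proof of Theorem 3.** Fix any conditional mass function $q_0$, not depending on the data. For $v\in\Theta_0$, set

$$g_v=1-\frac12\cdot\frac{q_v-q_0}{q_v+q_0}\in\left[\tfrac12,\tfrac32\right],\qquad\tau_v=\frac1{g_v}-1\in\left[-\tfrac13,1\right].$$

If $q_0(y)=0$, our convention for $0/0$ makes $g_v(y)=1/2$ and $\tau_v(y)=1$ for all $v$. If $q_0(y)>0$, then (3) gives

$$g_v(y)=\frac{A_y(v)+3q_0(y)B_y(v)}{2A_y(v)+2q_0(y)B_y(v)},\qquad\tau_v(y)=\frac{q_v(y)-q_0(y)}{q_v(y)+3q_0(y)} .$$

So Theorem 2 applies to the family $g_v$ with $L=MD$, and Lemma 7 applies to each $\tau_v$.

Write $T_v=T(q_0,q_v)$. By Theorem 2, with probability at least $1-\delta$, every $v\in\Theta_0$ satisfies $(1-T_v/2)(1+P\tau_v)\ge1-\frac2n\log(N/\delta)$. Equivalently,

$$T_v\le(2-T_v)\,P\tau_v+\frac{4\log(N/\delta)}n .$$

Insert Lemma 7 and use $1\le2-T_v\le3$. On the same event, for all $v\in\Theta_0$,

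$$T(q_0,q_v)\le b-\frac1{18}H^2(q_0,q_v),\qquad b:=18H^2(q_\star,q_0)+\frac{4\log(N/\delta)}n. \tag{9}$$

Now take $q_0=q_{\theta_0}$ with $\theta_0\in\Theta_0$. By (5) and (9),

$$T(q_{\widehat\theta},q_0)\le\Upsilon(\widehat\theta)\le\Upsilon(\theta_0)+\frac1n\le b+\frac1n .$$

Add (9) at $v=\widehat\theta$ and use (4):

$$0\le2b+\frac1n-\frac1{18}H^2(q_0,q_{\widehat\theta}).$$

The triangle inequality now yields

$$H^2(q_\star,q_{\widehat\theta})\le2H^2(q_\star,q_0)+2H^2(q_0,q_{\widehat\theta})\le1298\,H^2(q_\star,q_0)+\frac{288\log(N/\delta)+36}{n}. \tag{10}$$

The right side is deterministic. Choose $\theta_0$ to bring it within $1/n$ of its infimum over $\Theta$. Since $N\ge3$, we have $\log(N/\delta)\ge1$, and (6) follows.

For the last assertion, (7) implies $n\ge p$. Thus $N\le(e(2nL+p)/p)^p\le(9nL/p)^p$. Using $\log x\le x$,

$$\log N\le p\log\frac{11700L}{\epsilon}+p\log\frac{n\epsilon}{1300p}\le p\log\frac{11700L}{\epsilon}+\frac{n\epsilon}{1300}.$$

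With (7), this gives $\log(N/\delta)\le n\epsilon/650$, as required. ∎

**Proof of Corollary 4.** For probability vectors $q,q'$ on $\mathcal A^M$ and $\phi$ with values in $[0,1]$, Cauchy–Schwarz gives

$$\Big|\sum_z(q-q')\phi\Big|=\Big|\sum_z(q-q')(\phi-\tfrac12)\Big|\le\tfrac12\|\sqrt q-\sqrt{q'}\|_2\,\|\sqrt q+\sqrt{q'}\|_2\le\|\sqrt q-\sqrt{q'}\|_2 .$$

Apply this at each prompt, square, and average over $P_X$. ∎

**Proof of Theorem 5.** Put $\theta_j=e^{w_j}$. For $a=\mathrm{tail}_d(s)$ and $\theta^a=\prod_j\theta_j^{a_j}$,

$$p_w(1\mid s)=\frac{\theta^a}{1+\theta^a},\qquad p_w(0\mid s)=\frac1{1+\theta^a}.$$

This is a $(d,d)$ polynomial path model on $(0,\infty)^d$. Take the dense set $\Theta_0=\{(e^{w_1},\dots,e^{w_d}):w\in\mathbb Q^d\}$. Theorem 3 gives the Hellinger bound, and Corollary 4 with $\phi(x,z)=z_M$ gives the final-token bound. ∎

## 6 COMPARISON AND INTERPRETATION

Both proofs start from the rational likelihood (3) and use a min–max estimator. They differ in the steps between.

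| Task | Original proof, including its cited inputs | This proof |
|---|---|---|
| Turn degree into complexity | Warren's theorem, then VC-subgraph dimension | Count monomials |
| Control all parameters at once | Maximal inequality for a VC-subgraph class | Trace is at most rank |
| Obtain the $1/n$ rate | Mean and variance bounds, localized to Hellinger balls | One mean bound (Lemma 7) |
| Obtain high probability | Deviation bounds for empirical suprema | Markov's inequality |

No separate variance bound is needed because the harmonic mean already contains one. For $g=1-f/2$ with $|f|\le1$, we have $1/g=1+f/2+f^2/(4-2f)$. The quadratic term does the work of the variance in Bernstein's inequality. Lemma 7 bounds the linear and quadratic terms together. In the realizable case, with $q_0=q_\star$, its main step is just the identity $\int q_0\tau=-J/4$.

Two other statements of Dewasurendra (2026) are not reproved here. One is the VC-subgraph bound, an intermediate step that our argument bypasses. The other is the lower bound $\Omega((d+\log(1/\delta))/\epsilon)$ at $M=1$, a separate reduction from classification. That lower bound shows that Theorem 5 is optimal in the worst case up to its one logarithmic factor.

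## 7 RELATED WORK

**Learning from full traces.** Joshi et al. (2025) introduced the deterministic autoregressive PAC model, and Doron-Arad et al. (2026) introduced its stochastic counterpart. The closest work is Dewasurendra (2026). From it we take the target theorems and their extensions, Definition 1, and the rational form of the observed likelihood. The revised paper of Doron-Arad et al. uses that full-trace theorem as an external input for a KL guarantee. It also shows that end-to-end learning can require quadratically many samples in $d$. Earlier trajectory Hellinger guarantees cover bounded linear-softmax policies (Foster et al., 2024) and, through rho-estimation, misspecified finite policy classes (Rohatgi et al., 2025).

**Estimation by robust tests.** The rule (5), its penalized form, and the comparison that leads from (9) to (10) follow Baraud et al. (2017) and Baraud & Birgé (2018). Apart from the convention at $0/0$ and the tolerance, our estimator is their construction with $\psi(x)=(x^2-1)/(x^2+1)$. The corresponding two-point test is due to Suresh (2020). We use it because it has no square roots and so stays rational in the parameters. Lemma 7 is a variant of the expectation bounds in these papers. Other recent approaches to Hellinger estimation (Compton & Li, 2026) and to relative deviations (Portier, 2026) take a VC-type bound as input.

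**Rank and symmetrization.** The independent copy in Section 4 is the ghost sample of Vapnik & Chervonenkis (1971). Steinke & Zakynthinou (2020) and Hellström & Durisi (2020) bound generalization error by the information revealed about which member of each pair was used. The left side of (8) is a Shtarkov sum (Shtarkov, 1987), a quantity related to excess risk by Grünwald & Mehta (2019). Its bound by the rank is known; see Riazanov & Vyalyi (2017, Theorem 4.3). Replacing real algebraic geometry by a count of monomials has a precedent in the zero-pattern bound of Rónyai et al. (2001). We are not aware of an earlier application of the rank bound to the distributions (1), or of an earlier statement of Theorem 2.

## 8 CONCLUSION

The nearly linear full-trace rate follows from the dimension of a space of polynomials. Comparing trace with rank turns that dimension into a uniform inequality, and a short Hellinger calculation turns the inequality into a proper oracle bound. The method depends on rationality, so it does not replace rho-estimation theory for general VC-subgraph classes. As in the original result, the estimator searches a countable set and comes with no running-time guarantee. Our argument also leaves open whether the factor $\log M$ is necessary for logistic generators.

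## REPRODUCIBILITY STATEMENT

Section 2 defines the model and the estimator. Sections 4 and 5 contain the complete proofs of Theorems 2, 3, and 5 and of Corollary 4. The appendices compare rates and prove the extensions. No proof relies on a cited result or on a computer calculation.

## A RECOVERING THE ORIGINAL ORACLE BOUND

Let $L=MD$ and $V=1+\lceil2p\log_2(8eL)\rceil$. Theorem 3 of Dewasurendra (2026) bounds the risk, with probability at least $1-\delta$, by

$$C\left[\inf_{\theta\in\Theta}H^2(q_\star,q_\theta)+\frac{(V\wedge n)[1+\log_+(n/V)]+\log(1/\delta)}n\right].$$

If $n\le V$, the bracket is at least $1$, while the risk is at most $1$. If $n>V$, then $V\ge p\log(9L)\ge p$ and $N\le(9nL/p)^p$ give

$$\log N\le p\log(9L)+p\log\frac Vp+p\log\frac nV\le2V+V\log\frac nV .$$

Hence (6) implies the original bound with $C=1300$.

## B SOFTMAX PARAMETERIZATION

For $c<K$, put $\theta_{c,j}=e^{w_{c,j}}$ and $A_{c,s}(\theta)=\prod_j\theta_{c,j}^{\varphi_j(s)}$. Put $A_{K,s}=1$ and $B_s=\sum_{c=1}^KA_{c,s}$. Then $p_W(c\mid s)=A_{c,s}/B_s$. These polynomials have degree at most $r$ in $(K-1)r$ positive variables, and $B_s\ge1$. This proves Corollary 6. Taking $K=2$ and $\varphi(s)=(1,\mathrm{tail}_d(s))$ also covers logistic generators with an intercept.

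## C SELECTING THE MEMORY

Let $q_{d,w}$ be the logistic path likelihood with memory $d$ and weights $w$. Put

$$N_d=\binom{2nMd+d}{d},\qquad\mathrm{pen}(d)=\frac4n\log\big(d(d+1)N_d\big).$$

Apply the rule (5) to the countable set of pairs $(d,w)$ with $d\ge1$ and $w\in\mathbb Q^d$, replacing $T$ by

$$\widetilde T\big((d,w),(d',w')\big)=T(q_{d,w},q_{d',w'})+\mathrm{pen}(d)-\mathrm{pen}(d').$$

The resulting criterion is finite and nonnegative at every pair, so the rule defines an estimator $(\widehat d,\widehat w)$.

**Theorem 8** (Unknown memory). *For every $P_X$, $q_\star$, $n\ge1$, and $0<\delta<1$, with probability at least $1-\delta$,*

$$H^2(q_\star,q_{\widehat d,\widehat w})\le\inf_{d\ge1,\ w\in\mathbb R^d}\left\{1300\,H^2(q_\star,q_{d,w})+325\,\frac{\log(d(d+1)N_d/\delta)}n\right\}.$$

*Proof.* Fix a candidate $(d_0,w_0)$ and let $q_0=q_{d_0,w_0}$. Inequality (9) was proved for any fixed $q_0$, whether or not it belongs to the model. Apply it to each memory-$d$ model with failure probability $\delta/(d(d+1))$. These probabilities sum to $\delta$. Hence, with probability at least $1-\delta$, every candidate $(d,w)$ satisfies

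$$\widetilde T\big((d_0,w_0),(d,w)\big)\le\widetilde b-\frac1{18}H^2(q_0,q_{d,w}),$$

where

$$\widetilde b=18H^2(q_\star,q_0)+\frac4n\log\frac{d_0(d_0+1)N_{d_0}}\delta .$$

The penalties cancel in (4), so that inequality also holds for $\widetilde T$. The steps after (9) then give (10) with $d_0(d_0+1)N_{d_0}$ in place of $N$. Choose $(d_0,w_0)$ to bring this deterministic bound within $1/n$ of its infimum, and absorb $37/n$ into the logarithmic term as before. ∎

By the comparison in Appendix A, this implies Theorem 8 of Dewasurendra (2026).
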